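# A Short Proof of the Recovery Guarantees for Rank Aware Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchard and Davies showed that two rank aware greedy algorithms recover a jointly $k$-sparse matrix of rank $r$ from $O(k(\frac1r\log n+1))$ Gaussian measurements. This paper derives both guarantees, with an explicit constant, from a single argument whose only analytic input is the moment generating function of a chi-square variable. No singular value estimate is needed, and the normalization in RA-ORMP is handled by one use of Jensen's inequality.

**Index Terms**

Joint sparse recovery, rank aware algorithms, Orthogonal Matching Pursuit, Gaussian measurements.

## I. Introduction

In the sparse multiple measurement vector (MMV) problem, a matrix $\mathbf X\in\mathbb R^{n\times r}$ with $k$ nonzero rows must be found from $\mathbf Y=\Phi\mathbf X$, where $\Phi$ has $m<n$ rows. For $r=1$ and Gaussian $\Phi$, Tropp and Gilbert [1] proved that Orthogonal Matching Pursuit (OMP) succeeds with $O(k\log n)$ measurements. Blanchard and Davies [2, Theorems 6 and 8] showed that rank aware algorithms divide the logarithm by $r$. Specifically, RA-OMP+MUSIC and RA-ORMP each succeed with probability greater than $1-\delta$ once

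$$
m\ge Ck\Big(\frac1r\log(n/\sqrt\delta)+1\Big). \tag{1}
$$

Their proof combines six lemmas with a quoted bound on the smallest singular value of a Gaussian matrix. It treats RA-ORMP separately, with an additional concentration estimate for the normalization and the maximal rank theorem of [3] for the last $r$ iterations.

We prove both theorems, with $C=16$, from two short lemmas and no quoted recovery or random matrix results. Three observations account for the saving.

1. For a *fixed* set of correct selections, the total correlation of the remaining correct atoms with the residual space is at least a chi-square variable. A union bound over subsets of the support then replaces the singular value estimate.
2. Normalizing a Gaussian vector can only reduce the exponential moments that we use, so one calculation serves both algorithms.
3. When $s$ atoms remain, the relevant ratio $\min(r,s)/s$ is at least $r/k$. The last $r$ iterations therefore need no separate analysis, and RA-OMP succeeds under (1) even without MUSIC.

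## II. Notation and Problem Formulation

Write $\varphi_i$ for the $i$th column, or atom, of $\Phi$. For an index set $\Omega$, let $\Phi_\Omega$ and $\mathbf X_{\Omega,:}$ be the corresponding column and row submatrices, and let $\mathbf P^\perp_\Omega$ be the orthogonal projection onto $\operatorname{range}(\Phi_\Omega)^\perp$. The columns of $\operatorname{ortho}(\mathbf R)$ form an orthonormal basis of $\operatorname{range}(\mathbf R)$. Logarithms are natural.

The set of nonzero rows of $\mathbf X\in\mathbb R^{n\times r}$ is $\Lambda$, with $|\Lambda|=k\ge r$. As in [2], these rows are in *general position*, meaning that any $r$ of them are linearly independent. Hence

$$
\frac{\operatorname{rank}(\mathbf X_{S,:})}{|S|}=\frac{\min(r,|S|)}{|S|}\ge\frac rk
\qquad\text{for all nonempty } S\subseteq\Lambda. \tag{2}
$$

The entries of $\Phi$ are i.i.d. $\mathcal N(0,m^{-1})$ and independent of $\mathbf X$, so we may regard $\mathbf X$ as fixed. We take $m>k$. Then, almost surely, $\Phi_\Lambda$ has full column rank and its range contains no $\varphi_i$ with $i\notin\Lambda$. We work on this event throughout.

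## III. Rank Aware Greedy Algorithms

RA-OMP and RA-ORMP are due to Davies and Eldar [3]. Both start from $\Omega=\emptyset$. An iteration computes $\mathbf U=\operatorname{ortho}(\mathbf P^\perp_\Omega\mathbf Y)$ and adds to $\Omega$ an index $i\notin\Omega$ that maximizes

$$
\|\mathbf U^T\varphi_i\|_2\quad\text{(RA-OMP)},\qquad\qquad
\frac{\|\mathbf U^T\varphi_i\|_2}{\|\mathbf P^\perp_\Omega\varphi_i\|_2}\quad\text{(RA-ORMP)}. \tag{3}
$$

Ties are broken by a fixed rule, say in favour of the smallest index. Allowing $i\in\Omega$ in RA-OMP would change nothing, since $\mathbf U^T\varphi_i=0$ for those indices. After $k$ iterations the output has rows $\Phi_\Omega^\dagger\mathbf Y$ on $\Omega$ and zero rows elsewhere. It equals $\mathbf X$ whenever $\Omega=\Lambda$.

RA-OMP+MUSIC stops the greedy phase after $k-r$ iterations. Following [4], [5], it completes $\Omega$ with the $r$ unselected atoms nearest to $\operatorname{range}[\mathbf Y,\Phi_\Omega]$. Nearness may be measured by distance or by angle.

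The other analyses of these algorithms known to us also rest on singular values. Kim, Lee and Ye [5], [6] study RA-OMP+MUSIC through the Marčenko–Pastur law and obtain sharper constants than ours, in a large system limit. The nonasymptotic guarantees in [4], [7], [8] use restricted isometry constants and related quantities.

We retain several ideas from earlier work. The comparison with a run of the algorithm restricted to $\Lambda$ is from [1]. Bounding the best correct atom by an average, and the incorrect atoms by a Laplace transform, follows [2]. A version of the averaging step involving $\operatorname{rank}(\mathbf X_{S,:})$ is [8, Lemma 5]. The argument for the MUSIC step is that of [4], [5]. Lemma 1 below is classical: its normalized case follows from a bound of Dasgupta and Gupta [9], and comparing spherical with Gaussian vectors by Jensen's inequality is a standard device. Each of these steps is proved below.

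## IV. Sparse MMV Recovery by RA-OMP and RA-ORMP

Multiplying $\Phi$ by a positive constant changes no selection, so in the proofs we take its entries to be $\mathcal N(0,1)$. For a vector $g$ in a Euclidean space of dimension $D$, put

$$
w(g)=1\quad\text{(RA-OMP)},\qquad\qquad w(g)=\|g\|^2/D\quad\text{(RA-ORMP)}.
$$

Everything below holds for either choice.

**Definition 1 (Selection score).** For $\Omega\subsetneq\Lambda$, let $H=\operatorname{range}(\Phi_\Omega)^\perp$ and $\mathbf U=\operatorname{ortho}(\mathbf P_\Omega^\perp\mathbf Y)$. Regard $g_i=\mathbf P^\perp_\Omega\varphi_i$ as a vector of $H$. The *score* of $i\notin\Omega$ is

$$
c_i(\Omega)=\frac{\|\mathbf U^Tg_i\|_2^2}{w(g_i)}.
$$

The columns of $\mathbf U$ lie in $H$, so $\mathbf U^Tg_i=\mathbf U^T\varphi_i$. Thus (3) selects an index of largest score. We will separate correct from incorrect atoms by the threshold

$$
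\tau=\frac{(m-k)r}{3k}.
$$

**Lemma 1.** *Let $g$ be a standard Gaussian vector in a Euclidean space, let $\Pi$ be an orthogonal projection of rank $d$, and set $Z=\|\Pi g\|^2/w(g)$. Then, for every $t$,*

$$
\mathbb P\{Z\ge t\}\le 2^de^{-3t/8},\qquad\qquad \mathbb P\{Z\le d/3\}\le e^{-d/8}.
$$

*Proof:* We claim that

$$
\mathbb E\,e^{\lambda Z}\le(1-2\lambda)^{-d/2}\qquad\text{for all }\lambda<1/2. \tag{4}
$$

If $w=1$, then $Z$ is chi-square with $d$ degrees of freedom and (4) is an equality. Suppose that $w(g)=\|g\|^2/D$. The direction $\theta=g/\|g\|$ is independent of $\|g\|$, and $\mathbb E\|g\|^2=D$. Hence

$$
Z=D\|\Pi\theta\|^2=\mathbb E\big[\,\|\Pi g\|^2\,\big|\,\theta\,\big].
$$

Jensen's inequality gives $\mathbb E\,e^{\lambda Z}\le\mathbb E\,e^{\lambda\|\Pi g\|^2}$, which proves (4).

Now apply Markov's inequality to $e^{\lambda Z}$. The choice $\lambda=3/8$ gives the first bound, and $\lambda=-1$ gives $\mathbb P\{Z\le d/3\}\le e^{d/3}3^{-d/2}\le e^{-d/8}$. □

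The key step is to apply Lemma 1 to all the remaining correct atoms together, viewed as a single Gaussian vector.

**Lemma 2.** *For each fixed $\Omega\subsetneq\Lambda$,*

$$
\mathbb P\Big\{\max_{i\in\Lambda\setminus\Omega}c_i(\Omega)\le\tau\Big\}\le e^{-(m-k)/8}.
$$

*Proof:* Put $S=\Lambda\setminus\Omega$, $s=|S|$ and $N=\dim H>m-k$, and condition on $\Phi_\Omega$. The matrix $\mathbf G=[g_i]_{i\in S}$ is then a standard Gaussian vector in the $Ns$-dimensional space $H^s$, equipped with the Frobenius norm. For either choice of $w$ we have $\sum_{i\in S}w(g_i)=s\,w(\mathbf G)$.

Let $\mathbf Q$ be the orthogonal projection of $\mathbb R^s$ onto $\operatorname{range}(\mathbf X_{S,:})$, and let $d\ge1$ be its rank. Since $\mathbf P^\perp_\Omega\mathbf Y=\mathbf G\mathbf X_{S,:}$, the columns of $\mathbf G\mathbf Q$ lie in $\operatorname{range}(\mathbf U)$. Therefore

$$
\|\mathbf U^T\mathbf G\|_F\ge\|\mathbf U^T\mathbf G\mathbf Q\|_F=\|\mathbf G\mathbf Q\|_F.
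$$

A maximum is at least a weighted average, so

$$
\max_{i\in S}c_i(\Omega)\ \ge\ \frac{\sum_{i\in S}\|\mathbf U^Tg_i\|_2^2}{\sum_{i\in S}w(g_i)}\ \ge\ \frac Zs,
\qquad\text{where } Z=\frac{\|\mathbf G\mathbf Q\|_F^2}{w(\mathbf G)}.
$$

The map $\mathbf G\mapsto\mathbf G\mathbf Q$ is an orthogonal projection of rank $Nd$ on $H^s$, and (2) gives $s\tau\le Nd/3$. By Lemma 1, the probability in question is at most

$$
\mathbb P\{Z\le Nd/3\}\le e^{-Nd/8}\le e^{-(m-k)/8}.\qquad\square
$$

**Theorem 3 (Rank aware recovery).** *Let $\mathbf X\in\mathbb R^{n\times r}$ have $k\ge r$ nonzero rows in general position. Let $\Phi\in\mathbb R^{m\times n}$ be independent of $\mathbf X$, with i.i.d. $\mathcal N(0,m^{-1})$ entries. If $0<\delta<1$ and*

$$
m\ge 7k+\frac{16k}{r}\log(n/\sqrt\delta), \tag{5}
$$

*then each of RA-OMP, RA-OMP+MUSIC and RA-ORMP recovers $\mathbf X$ from $\mathbf Y=\Phi\mathbf X$ with probability greater than $1-\delta$. In particular, (1) suffices with $C=16$.*

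*Proof:* Put $p=2^re^{-(m-k)r/(8k)}$. By (5), $p\le(2e^{-3/4})^r\,\delta/n^2<\delta/n^2$.

Run RA-OMP or RA-ORMP with its choices restricted to $\Lambda$. This produces sets $\emptyset=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_k=\Lambda$ that depend only on $\Phi_\Lambda$. By induction on $j$, the unrestricted algorithm makes the same choices, and so recovers $\mathbf X$, provided that

$$
\max_{i\notin\Lambda}c_i(\Gamma_j)\ <\ \tau\ <\ \max_{i\in\Lambda\setminus\Gamma_j}c_i(\Gamma_j)
\qquad\text{for } 0\le j<k. \tag{6}
$$

For the right inequality, sum the bound of Lemma 2 over all proper subsets of $\Lambda$. The probability that it fails for some $j$ is at most

$$
2^ke^{-(m-k)/8}=p^{k/r}\le p.
$$

For the left inequality, condition on $\Phi_\Lambda$. This fixes each $\Gamma_j$ together with its $H$ and $\mathbf U$, while for $i\notin\Lambda$ the vector $g_i$ is standard Gaussian in $H$. The projection $\mathbf U\mathbf U^T$ has rank at most $r$, so Lemma 1 gives

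$$
\mathbb P\{c_i(\Gamma_j)\ge\tau\}\le2^re^{-3\tau/8}=p.
$$

There are $k(n-k)$ pairs $(i,j)$. Hence (6) fails with probability at most $(1+k(n-k))\,p\le n^2p<\delta$. This proves the claim for RA-OMP and RA-ORMP.

Finally, when (6) holds for RA-OMP, its first $k-r$ iterations give a set $\Omega\subset\Lambda$. The $r\times r$ matrix $\mathbf X_{\Lambda\setminus\Omega,:}$ is invertible, so $\operatorname{range}[\mathbf Y,\Phi_\Omega]=\operatorname{range}(\Phi_\Lambda)$. The atoms in this space are exactly those indexed by $\Lambda$. The MUSIC step therefore completes $\Omega$ to $\Lambda$. □

## V. Conclusion

The guarantees of Blanchard and Davies follow from the two tails of one chi-square estimate. The upper tail controls each incorrect atom, and the lower tail controls the remaining correct atoms taken together. The same calculation covers both selection rules and all $k$ iterations. Apart from the MUSIC step, general position enters only through the inequality $\operatorname{rank}(\mathbf X_{S,:})\ge r|S|/k$ for $S\subseteq\Lambda$, so this weaker hypothesis already suffices for RA-OMP and RA-ORMP.
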